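# The Exact Worst-Case Rate of Constant-Step Stochastic Boosting on Smooth, Strongly Convex Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a weak learner is trained on a sample, boosting suffers both from sampling noise and from the weakness of the learner. We determine how the two errors combine. We assume an $\alpha$-strongly convex, $\beta$-smooth risk, unbiased gradient samples of relative variance at most $\kappa^2$, and a learner with edge $\gamma$ on each sample. We find all the constant step sizes that guarantee convergence. For each of them we give the exact worst-case linear rate, as a minimization over three scalars. The upper bound has a prefactor $\beta/\alpha$, and the rate is attained by a greedy learner over a fixed hypothesis set, in a dimension that grows with the number of rounds. A convergent step size exists exactly when $\kappa\sqrt{1-\gamma^2}<\gamma$. When this fails, no linear combination of the hypotheses can guarantee progress, as long as the learner is shown gradient samples at the current ensemble. We also find the sharp noise threshold under a first-moment bound, for a variant that weights each hypothesis using the true gradient.

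## 1. How much sampling noise can boosting tolerate?

A weak learner seldom sees the whole training problem. Decision trees are routinely grown on subsamples (Friedman, 2002), and a person can study only a few examples at a time. In the gradient view of boosting, such a learner receives a random estimate of the gradient and answers with a hypothesis that is only loosely aligned with that estimate. The sampling error has mean zero. The learner's error may depend on the sample, however, and can turn noise into bias.

Pareek & Ravikumar (2013) met this problem when boosting human learners, and modeled their procedure as a stochastic version of the restricted gradient descent of Grubb & Bagnell (2011). For an $\alpha$-strongly convex, $\beta$-smooth risk, edge $\gamma$, relative noise $\kappa$ and step size $1/\beta$, their Theorem 2.2 states the linear rate

$$1-\frac{2\alpha}{\beta}\Big(\frac\gamma4-\kappa^2-\kappa\big(1+\frac\gamma2\big)\Big).\tag{1}$$

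This is below one only if $\kappa<\gamma/4$. What is the true tolerance to noise, and what is the true rate?

We answer both questions for this class of risks, with unbiased samples. Our contributions are the following.

(a) Under a relative variance bound, we find the exact range of convergent constant step sizes and the exact worst-case rate for each of them (Theorem 2.2). The lower bound holds for a learner that maximizes exactly over one fixed hypothesis set, with worst-case tie-breaking.

(b) We show that the resulting threshold $\kappa=\gamma/\sqrt{1-\gamma^2}$ also limits line search, momentum and refitting, provided the learner is shown gradient samples at the current ensemble (Proposition 3.1).

(c) If only the first moment of the noise is bounded, and hypotheses are weighted using the true gradient, the sharp threshold is $\gamma/\sqrt{1-\gamma^2}$ for $\gamma^2\le 1/2$ and $2\gamma^2$ otherwise (Theorem 3.2).

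**Related work:** Exact rates are known when one of the two errors is absent. Without noise, Grubb & Bagnell (2011) prove the bound $1-\gamma^2\alpha/\beta$. For gradient descent with step $\eta$ and deterministic relative error $\delta$, the tight rate is $\max\{1-(1-\delta)\eta\alpha,\ (1+\delta)\eta\beta-1\}^2$; see de Klerk et al. (2017; 2020) and Gannot (2019). With a perfect learner, the method is stochastic gradient descent under a strong growth condition (Schmidt & Le Roux, 2013), and expanding the squared distance to the optimum gives the exact rate.

With both errors present, the closest results we know are upper bounds. Hu et al. (2017) analyze biased stochastic gradients by semidefinite programs, and need the relative bias to be small in terms of the condition number. Ajalloeian & Stich (2020) allow any squared relative bias below one. Here that quantity is at most $(1-\gamma^2)(1+\kappa^2)$ by Jensen's inequality. Their theorem therefore already implies linear convergence for small steps below our threshold, and we do not claim that fact as new. Beznosikov et al. (2020) give related descent bounds for biased compressors, and Karimireddy et al. (2019) give examples in which biased compression of stochastic gradients fails. Among recent tight analyses, Berg Thomsen et al. (2025) compress exact gradients, and Vernimmen & Glineur (2026) treat deterministic errors and name sampling noise as a next step. To our knowledge, the exact rate for $\gamma<1$ and $\kappa>0$ was not known.

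Our use of Gram matrices and duality comes from performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Potentials that mix function values with squared distances are also standard there (Taylor et al., 2018). What we add is an explicit optimal potential for this problem, and a greedy instance that attains its rate in every round.

**Applications:** Suppose each example is kept with probability $q$ and its gradient coordinate is divided by $q$. Then $1+\kappa^2=1/q$, and our convergence guarantee applies, for small enough steps, when $q>1-\gamma^2$. The analysis also gives the best worst-case rate of constant-step stochastic gradient descent with a contractive compressor (Corollary 3.3).

## 2. Boosting with Sampled Gradients

We first describe the learner, the samples and the algorithm. We then give a simple descent bound, followed by the exact rate.

**Weak learners:** Let $\mathcal F=L^2(\mathcal X,\mathbb R,\hat P)$ be the space of functions on $N$ training points. It is a Euclidean space, and we place no bound on $N$. The risk $\mathcal R:\mathcal F\to\mathbb R$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient, where $0<\alpha\le\beta$. We write $f^*$ for its minimizer and $\Delta(f)=\mathcal R[f]-\mathcal R[f^*]$.

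In round $t$ the learner receives a vector $\nabla'_t$ and returns $h_t\neq0$ with

$$\langle\nabla'_t,h_t\rangle\ge\gamma\|\nabla'_t\|\,\|h_t\|,\qquad 0<\gamma\le1.\tag{2}$$

Its choice may be random and may depend on the past. A set $\mathcal H$ of nonzero vectors *has edge $\gamma$* if every nonzero vector has cosine at least $\gamma$ with some member of $\mathcal H$. We call the learner *greedy* if $h_t$ maximizes $\langle\nabla'_t,h\rangle/\|h\|$ over one fixed such set, with any rule for ties. Greedy learners satisfy (2), and they are the ones considered by Pareek & Ravikumar (2013).

**Sampling:** Let $\nabla_t=\nabla\mathcal R[f_t]$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Except in Section 3.2, we assume

$$\mathbb E_t\nabla'_t=\nabla_t,\qquad \mathbb E_t\|\nabla'_t-\nabla_t\|^2\le\kappa^2\|\nabla_t\|^2.\tag{3}$$

An *instance* consists of a risk, a starting point $f_0\ne f^*$, a sampling rule and a learner that meet these conditions. It is greedy if its learner is.

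> **Algorithm 1** Stochastic restricted gradient descent
>
> **Input:** starting point $f_0$, step size $\eta>0$
> **for** $t=0,\dots,T-1$ **do**
> &emsp; Draw $\nabla'_t$ and obtain $h_t$ from the learner.
> &emsp; Set $f_{t+1}=f_t-\eta\,\langle\nabla'_t,h_t\rangle\,h_t/\|h_t\|^2$.
> **end for**
> **return** $f_T$

**Remark:** Two points matter when comparing with (1). First, its noise hypothesis is described as a variance bound but displayed as a first-moment bound. A first moment cannot control Algorithm 1: with a perfect learner and noise of infinite variance, $\mathbb E\Delta(f_1)=\infty$. We treat the variance reading here and the first-moment reading in Section 3.2.

Second, the linear dependence on $\gamma$ in (1) cannot hold as printed. Take $\mathcal R[f]=\|f\|^2/2$, $\kappa=0$, $f_0\equiv1$ and the signed coordinate functions, which have edge $\gamma=N^{-1/2}$. One step multiplies the risk by $1-\gamma^2$, which exceeds $1-\gamma/2$ when $N>4$. Our proofs do not use (1).

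**Descent:** Put

$$s=\sqrt{1-\gamma^2},\qquad \Lambda=\frac{1-\kappa s/\gamma}{1+\kappa^2},\qquad \Gamma=\frac{\gamma-\kappa s}{\sqrt{1+\kappa^2}}=\cos(\arccos\gamma+\arctan\kappa).$$

Thus $\Gamma$ is the edge that remains after the angles of the two errors are added. Both $\Lambda$ and $\Gamma$ are positive exactly when $\kappa s<\gamma$. The usual descent argument, combined with this geometry, gives a first bound.

**Proposition 2.1** *If $\eta\beta<2\Lambda$, then on every instance Algorithm 1 satisfies $\mathbb E\Delta(f_T)\le\bar\rho^{\,T}\Delta(f_0)$, where*

$$\bar\rho=1-\eta\alpha\gamma^2(1+\kappa^2)(2\Lambda-\eta\beta)<1.$$

**Analysis:** This bound is not tight in general. Without noise the risk is the right potential, while for a perfect learner the squared distance to $f^*$ is. Between these cases we use a mixture of the two, chosen by the following minimization.

For $c\ge1/2$ and $p_1,p_2\in(0,1)$, let $P=\max\{p_1,p_2\}$ and define $r,\tau,\omega\ge0$ by

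$$r^2=c^2-(2c-1)\gamma^2=(c-\gamma^2)^2+\gamma^2s^2,\qquad \tau=r^2+\frac{c^2P}{1-P},\qquad \omega^2=r^2+\kappa^2\tau .$$

Then set

$$\psi(\lambda,p)=\frac{(1-c\lambda)^2}{1-p}+\frac{\lambda^2\omega^2}{p},\qquad
\rho_*=\inf_{c,\,p_1,\,p_2}\ \max\{\psi(\eta\alpha,p_1),\ \psi(\eta\beta,p_2)\}.\tag{4}$$

**Theorem 2.2** *Let $0<\alpha\le\beta$, $0<\gamma\le1$, $\kappa\ge0$, $\eta>0$ and $T\ge1$. Run Algorithm 1 under assumptions (2) and (3).*

*(a) If $\eta\beta<2\Lambda$, then $\rho_*\le\bar\rho<1$, and every instance satisfies*

$$\mathbb E\Delta(f_T)\le\frac\beta\alpha\,\rho_*^T\,\Delta(f_0).$$

*Moreover, some greedy instance with a quadratic risk satisfies $\Delta(f_T)=\rho_*^T\Delta(f_0)$ with probability one.*

*(b) If $\eta\beta\ge2\Lambda$, some greedy instance with a quadratic risk satisfies $\Delta(f_T)\ge\Delta(f_0)$ with probability one.*

*The instances in both lower bounds, including their dimension, may depend on $T$.*

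So in case (a), the $T$-th root of the worst-case ratio $\mathbb E\Delta(f_T)/\Delta(f_0)$ tends to $\rho_*$. The limit is the same for greedy learners as for all learners satisfying (2). For the step size $1/\beta$ used in (1), case (a) holds exactly when $\kappa<\gamma/(1+s)$. Shorter steps extend the range to $\kappa s<\gamma$.

**Corollary 2.3** *If $\eta\beta<2\Lambda$, then*

$$1-\eta\alpha\gamma^2(1+\kappa^2)(2\Lambda-\eta\alpha)\le\rho_*\le\bar\rho .$$

*If $\kappa s<\gamma$, the best constant-step rate $\rho_{\rm opt}=\inf_{0<\eta<2\Lambda/\beta}\rho_*$ satisfies*

$$1-4\Gamma^2\frac\alpha\beta\le\rho_{\rm opt}\le1-\Gamma^2\frac\alpha\beta,$$

*with equality on the right when $\alpha=\beta$.*

**Remark:** Formula (4) contains both known boundary cases. For $\kappa=0$, minimizing over $p_1,p_2$ gives

$$\sqrt{\rho_*}=\inf_{c\ge1/2}\max\{1-\eta\alpha(c-r),\ \eta\beta(c+r)-1\},$$

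and $c=1$ gives the deterministic rate quoted in Section 1 with $\delta=s$. For $\gamma=1$, taking $c=1$ and $p_1=p_2\to0$ gives the rate of stochastic gradient descent, $\max_{\lambda\in\{\alpha,\beta\}}[(1-\eta\lambda)^2+\kappa^2\eta^2\lambda^2]$.

For an example with both errors, let $\gamma^2=3/4$, $\kappa=1$ and $\beta=100\alpha$. Expression (1) exceeds one, and Proposition 2.1 at its best step gives $1-\bar\rho<0.00067$. Taking $\eta\beta=0.28$, $c=1$, $p_2=3/23$ and the best $p_1$ in (4) gives $1-\rho_*>0.00108$.

Like (1), our results concern an idealized model. The unregularized logistic loss is not strongly convex, and a few examples drawn from a large data set will usually exceed the noise threshold. Our lower bounds use real-valued hypotheses and general sampling rules satisfying (3). We do not claim that they are attained by subsampling of examples.

## 3. Limits and Extensions

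We now vary three parts of the model in turn: how hypotheses are combined, what is assumed about the noise, and how the step is formed from the sample. All proofs are in the appendix.

### 3.1. Other Ways of Combining Hypotheses

A *span method* chooses $f_t\in f_0+\operatorname{span}(h_0,\dots,h_{t-1})$ by any rule, with full knowledge of the risk. The learner then receives a sample of the gradient at $f_t$. This covers line search, momentum and refitting all the weights.

**Proposition 3.1** *(a) If $\kappa s\ge\gamma$, there is a four-dimensional greedy instance on which every span method has $\Delta(f_T)\ge\Delta(f_0)$ for all $T$.*

*(b) If $\kappa s<\gamma$, then for each $T$ there is an instance, not necessarily greedy, on which every span method has $\Delta(f_T)\ge(1-\Gamma^2)^T\Delta(f_0)$.*

Error feedback (Grubb & Bagnell, 2011; Karimireddy et al., 2019) is not covered, because it shows the learner an accumulated residual in place of a gradient sample.

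### 3.2. A First-Moment Bound on the Noise

Replace (3) by

$$\mathbb E_t\nabla'_t=\nabla_t,\qquad\mathbb E_t\|\nabla'_t-\nabla_t\|\le\kappa\|\nabla_t\|.\tag{5}$$

Since Algorithm 1 can then have infinite expected risk, we compute the weight of each hypothesis from the true gradient:

$$f_{t+1}=f_t-\frac{\langle\nabla_t,h_t\rangle}{\beta\|h_t\|^2}\,h_t.\tag{6}$$

The learner still sees only the sample. This resembles the HumanBoost procedure of Pareek & Ravikumar (2013), which scores each hypothesis on the examples outside its sample.

**Theorem 3.2** *Assume (2) and (5), and use the update (6). Let $\kappa_1=\gamma/s$ if $\gamma^2\le1/2$, and $\kappa_1=2\gamma^2$ otherwise. If $\kappa<\kappa_1$, then*

$$\mathbb E\Delta(f_T)\le\Big(1-\frac\alpha\beta\Big(\frac{\kappa_1-\kappa}{1+3\gamma}\Big)^2\Big)^T\Delta(f_0).$$

*If $\kappa\ge\kappa_1$, then for every $T$ and $\epsilon>0$ there is a greedy instance on which $f_T=f_0$ with probability at least $1-\epsilon$.*

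The threshold here is sharp. We do not claim that the rate is.

### 3.3. Compressed Stochastic Gradients

**Corollary 3.3** *Assume (3) and $\kappa s<\gamma$. Consider $f_{t+1}=f_t-\eta C_t$, where $C_t$ is any random vector with*

$$\mathbb E_t\|C_t-\nabla'_t\|^2\le(1-\gamma^2)\,\mathbb E_t\|\nabla'_t\|^2.$$

*Let $E_T(\eta)$ be the supremum of $\mathbb E\Delta(f_T)/\Delta(f_0)$ over all such processes on $\alpha$-strongly convex, $\beta$-smooth risks, in all dimensions. Then*

$$\inf_{\eta>0}\ \limsup_{T\to\infty}E_T(\eta)^{1/T}=\rho_{\rm opt}.$$

## References

Ajalloeian, A. and Stich, S.U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Berg Thomsen, D., Taylor, A., and Dieuleveut, A. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

Beznosikov, A., Horváth, S., Richtárik, P., and Safaryan, M. On biased compression for distributed learning. arXiv:2002.12410, 2020.

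de Klerk, E., Glineur, F., and Taylor, A.B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11, 2017.

de Klerk, E., Glineur, F., and Taylor, A.B. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM J. Optimization*, 30, 2020.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

Friedman, J.H. Stochastic gradient boosting. *Computational Statistics & Data Analysis*, 38(4):367–378, 2002.

Gannot, O. A frequency-domain analysis of inexact gradient methods. arXiv:1912.13494, 2019.

Grubb, A. and Bagnell, J.A. Generalized boosting algorithms for convex optimization. In *ICML*, 2011.

Hu, B., Seiler, P., and Lessard, L. Analysis of biased stochastic gradient descent using sequential semidefinite programs. arXiv:1711.00987, 2017.

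Karimireddy, S.P., Rebjock, Q., Stich, S.U., and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Pareek, H. and Ravikumar, P. Human boosting. In *ICML*, 2013.

Schmidt, M. and Le Roux, N. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

Taylor, A.B., Hendrickx, J.M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Taylor, A., Van Scoy, B., and Lessard, L. Lyapunov functions for first-order methods: tight automated convergence guarantees. In *ICML*, 2018.

Vernimmen, P. and Glineur, F. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. *Neurocomputing*, 660:131883, 2026.

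## A. Normalization and the Descent Bound

In Appendices A–C we translate so that $f^*=0$, and put $F=\eta\Delta$, $a=\eta\alpha$ and $b=\eta\beta$. Then $F$ is $a$-strongly convex and $b$-smooth.

Within one round, expectations are conditional on the past. We write $x=f_t$, $g=\nabla F(x)$ and $v=\eta\nabla'_t=g+\xi$, so that $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\kappa^2\|g\|^2$. The next iterate is $x-d$, where $d$ is the projection of $v$ on the line through $h_t$. By (2),

$$\langle v,d\rangle=\|d\|^2\ge\gamma^2\|v\|^2.\tag{7}$$

We will often use the following identity, valid for $0\le p<1$:

$$p\|z\|^2-\|z-y\|^2=\frac p{1-p}\|y\|^2-(1-p)\Big\|z-\frac y{1-p}\Big\|^2.\tag{8}$$

**Proof of Proposition 2.1.** If $g=0$, then $x=v=d=0$ almost surely. Otherwise, regard $g,\xi,v,d$ as elements of the Hilbert space of random vectors with inner product $\mathbb E\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$.

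In this space $\xi\perp g$, so the component of $g$ orthogonal to $v$ has norm $\|g\|\|\xi\|_2/\|v\|_2$. Define $\phi\in[0,\pi/2)$ by $\cos\phi=\|d\|_2/\|v\|_2\ge\gamma$. By (7), $d$ is the sum of $(\cos^2\phi)v$ and a vector orthogonal to $v$ of norm $\cos\phi\sin\phi\,\|v\|_2$. Therefore

$$\mathbb E\langle g,d\rangle\ge\cos^2\phi\,(1-\kappa\tan\phi)\|g\|^2,\qquad \mathbb E\|d\|^2\le\cos^2\phi\,(1+\kappa^2)\|g\|^2 .$$

Since $\tan\phi\le s/\gamma$ and $b<2\Lambda$, smoothness gives

$$\mathbb EF(x-d)\le F(x)-\mathbb E\langle g,d\rangle+\tfrac b2\mathbb E\|d\|^2\le F(x)-\tfrac12\gamma^2(1+\kappa^2)(2\Lambda-b)\|g\|^2 .$$

Strong convexity gives $\|g\|^2\ge2aF(x)$. Hence $\mathbb EF(x-d)\le\bar\rho F(x)$, and we iterate. ∎

## B. The Upper Bound

Fix $c,p_1,p_2$ as in (4). This fixes $P,r,\tau,\omega$, and they stay fixed when we evaluate $\psi(\lambda,p)$ at other values of $p$.

**Lemma B.1** *Let $m=\mathbb Ed$ and $\zeta=d-m$. Then $\|m-cg\|^2+P\,\mathbb E\|\zeta\|^2\le\omega^2\|g\|^2$.*

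*Proof.* By (7) and $c\ge1/2$,
$$\|d-cv\|^2=c^2\|v\|^2-(2c-1)\|d\|^2\le r^2\|v\|^2.$$
Taking expectations,
$$\|m-cg\|^2+\mathbb E\|\zeta-c\xi\|^2\le r^2\|g\|^2+r^2\,\mathbb E\|\xi\|^2 .$$
By (8), $P\|\zeta\|^2\le\|\zeta-c\xi\|^2+\frac{c^2P}{1-P}\|\xi\|^2$. So the left side of the claim is at most $r^2\|g\|^2+\tau\,\mathbb E\|\xi\|^2\le\omega^2\|g\|^2$. ∎

The next lemma turns the two scalar conditions in (4) into a potential for any smooth, strongly convex risk.

**Lemma B.2** *Suppose $\omega>0$, $0<R<1$, and $\psi(a,p_1),\psi(b,p_2)<R^2$. There are $A,B\ge0$ with $0<Ab+B\le P$ such that $V=2AF+B\|\cdot\|^2$ satisfies*

$$V(z)-\|z-x+cg\|^2\le R^2V(x)-\omega^2\|g\|^2\tag{9}$$

*for all $x,z$, where $g=\nabla F(x)$.*

*Proof.* **Decomposing $x$.** For $a_0\in(0,a]$, to be chosen below, let
$$U=\frac{2F-a_0\|\cdot\|^2}{b-a_0},$$
or $U=0$ if $a_0=b$. The function $U$ is convex and $2$-smooth, with $U(0)=0$ and $\nabla U(0)=0$. Put $x_2=\nabla U(x)/2$ and $x_1=x-x_2$. Then $g=a_0x_1+bx_2$.

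Every convex, $2$-smooth function satisfies
$$U(y)\ge U(y')+\langle\nabla U(y'),y-y'\rangle+\tfrac14\|\nabla U(y)-\nabla U(y')\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Applying this to the points $x$ and $0$, in both orders, gives

$$U(x)=\|x_2\|^2+2D\quad\text{with}\quad0\le D\le\langle x_1,x_2\rangle.\tag{10}$$

For any $w$, smoothness at $0$ gives $U(w)\le\|w\|^2$, and smoothness at $x$ gives $U(x_1+w)\le2D+\|w\|^2$. Since $Rx_1+w=R(x_1+w)+(1-R)w$, convexity gives

$$U(Rx_1+w)\le2RD+\|w\|^2.\tag{11}$$

**Choosing the weights.** By Cauchy–Schwarz, $\psi(\lambda,p)\ge(|1-c\lambda|+\lambda\omega)^2$. Hence for $\lambda\in\{a,b\}$,

$$|1-c\lambda|+\lambda\omega<R.\tag{12}$$

It follows that $\lambda\omega/R\in(0,1)$ and
$$\psi(\lambda,\lambda\omega/R)=\frac{R(1-c\lambda)^2}{R-\lambda\omega}+R\lambda\omega<R^2.$$
If $\lambda\omega/R>P$, then $P$ lies between the corresponding $p_j$ and $\lambda\omega/R$. As $\psi$ is convex in $p$, in either case

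$$\psi\big(\lambda,\min\{P,\lambda\omega/R\}\big)<R^2\qquad(\lambda\in\{a,b\}).\tag{13}$$

**Case 1: $P\le a\omega/R$.** Take $a_0=a$ and $V=P\|\cdot\|^2$. By (8), it suffices to bound the following quantity by $R^2\|x\|^2$:
$$\frac{\|x-cg\|^2}{1-P}+\frac{\omega^2\|g\|^2}P=\psi(a,P)\|x_1\|^2+2K\langle x_1,x_2\rangle+\psi(b,P)\|x_2\|^2,$$
where $K=(1-ca)(1-cb)/(1-P)+ab\omega^2/P$. Cauchy–Schwarz gives $K\le\sqrt{\psi(a,P)\psi(b,P)}$. By (13), each of $\psi(a,P)$, $K$ and $\psi(b,P)$ is below $R^2$. Since $\langle x_1,x_2\rangle\ge0$, the bound follows.

**Case 2: $P>a\omega/R$.** By (12), $a(c-\omega)>1-R>0$. Take
$$a_0=\frac{1-R}{c-\omega}\in(0,a),\qquad p=\frac{a_0\omega}R,\qquad q=\min\Big\{P,\frac{b\omega}R\Big\}>p,$$
and $V=p\|\cdot\|^2+(q-p)U$. This has the required form, with
$$A=\frac{q-p}{b-a_0}>0,\qquad B=\frac{pb-qa_0}{b-a_0}\ge0,\qquad Ab+B=q\le P.$$

Write $z=Rx_1+w$ and $y=(1-cb)x_2$. Since $1-ca_0=R-a_0\omega$, we have $z-x+cg=w-y+a_0\omega x_1$. Apply (11) and expand. The terms in $\langle x_1,w\rangle$ cancel because $pR=a_0\omega$, so the left side of (9) is at most
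$$(pR^2-a_0^2\omega^2)\|x_1\|^2+2a_0\omega(1-cb)\langle x_1,x_2\rangle+\big(q\|w\|^2-\|w-y\|^2\big)+2R(q-p)D .$$
By (8) and (13), $q\|w\|^2-\|w-y\|^2\le(qR^2-b^2\omega^2)\|x_2\|^2$. By (10), the right side of (9) equals
$$(pR^2-a_0^2\omega^2)\|x_1\|^2+2a_0\omega(R-b\omega)\langle x_1,x_2\rangle+(qR^2-b^2\omega^2)\|x_2\|^2+2R^2(q-p)D .$$
Now $a_0(R-b\omega-1+cb)=(1-R)(b-a_0)$. So the right side minus the left side is at least
$$2(1-R)\big[\omega(b-a_0)\langle x_1,x_2\rangle-R(q-p)D\big].$$
This is nonnegative by (10), because $R(q-p)\le\omega(b-a_0)$. ∎

**Lemma B.3** *If $\rho_*<1$, every instance satisfies $\mathbb EF(f_T)\le(b/a)\rho_*^TF(f_0)$.*

*Proof.* Let $R\in(\sqrt{\rho_*},1)$, and choose $c,p_1,p_2$ for which the maximum in (4) is below $R^2$. Since $r$ vanishes for at most one value of $c$, we may increase $c$ slightly to ensure $\omega>0$.

The potential of Lemma B.2 is $2P$-smooth. Using $\mathbb E\zeta=0$, then (9) with $z=x-m$, and then Lemma B.1,
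$$\begin{aligned}\mathbb EV(x-d)&\le V(x-m)+P\,\mathbb E\|\zeta\|^2\\&\le R^2V(x)+\|m-cg\|^2-\omega^2\|g\|^2+P\,\mathbb E\|\zeta\|^2\le R^2V(x).\end{aligned}$$
Also $2(A+B/b)F\le V\le2(A+B/a)F$, and the ratio of these two constants is at most $b/a$. Thus $\mathbb EF(f_T)\le(b/a)R^{2T}F(f_0)$. Let $R^2$ decrease to $\rho_*$. ∎

## C. The Lower Bound

We first use duality to find one bad round. We then show that this round reproduces its own starting state up to scale and rotation. Finally we repeat it along a tree, in such a way that every step is greedy for a single hypothesis set. Throughout, $\lambda_1=a$ and $\lambda_2=b$.

### C.1. One Bad Round

A *configuration* consists of vectors $x_j,m_j,\xi_j,\zeta_j\in\mathbb R^2$ for $j=1,2$. Put $v=(\lambda_1x_1,\lambda_2x_2,\xi_1,\xi_2)$ and $d=(m_1,m_2,\zeta_1,\zeta_2)$ in $\mathbb R^8$, and define

$$\begin{aligned}
Q_j&=\|x_j-m_j\|^2+\|\zeta_j\|^2-\rho_*\|x_j\|^2\qquad(j=1,2),\\
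Q_3&=\textstyle\sum_j\big(\kappa^2\lambda_j^2\|x_j\|^2-\|\xi_j\|^2\big),\\
Q_4&=\|d\|^2-\gamma^2\|v\|^2,\qquad Q_5=\langle v,d\rangle-\|d\|^2 .
\end{aligned}$$

Note that $(2c-1)Q_4+2cQ_5=r^2\|v\|^2-\|d-cv\|^2$. So for $c\ge1/2$, $p_j\in[0,1)$ and $\tau'\ge0$, identity (8) gives

$$\begin{aligned}
&p_1Q_1+p_2Q_2+\tau'Q_3+(2c-1)Q_4+2cQ_5\\
&\quad=\sum_j\Big[K_j\|x_j\|^2+L_j\|\xi_j\|^2-(1-p_j)\Big\|x_j-m_j-\frac{1-c\lambda_j}{1-p_j}x_j\Big\|^2-(1-p_j)\Big\|\zeta_j-\frac{c\,\xi_j}{1-p_j}\Big\|^2\Big],
\end{aligned}\tag{14}$$

where
$$K_j=\frac{p_j(1-c\lambda_j)^2}{1-p_j}+\lambda_j^2(r^2+\kappa^2\tau')-p_j\rho_*,\qquad L_j=r^2+\frac{c^2p_j}{1-p_j}-\tau'.$$

**Lemma C.1** *There is a configuration with $(x_1,x_2)\ne0$, $Q_1,\dots,Q_4\ge0$ and $Q_5=0$. Consequently $\rho_*\le\bar\rho$ whenever $b<2\Lambda$.*

*Proof.* The $Q_i$ are linear in the four Gram matrices of the pairs $(x_j,m_j)$ and $(\xi_j,\zeta_j)$. These range independently over the $2\times2$ positive semidefinite matrices. Hence the values of $(Q_1,\dots,Q_5)$ on configurations of total trace one form a compact convex set.

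Suppose this set misses the closed cone $[0,\infty)^4\times\{0\}$. Strict separation gives $p_1,p_2,\tau',\nu\ge0$ and $\mu\in\mathbb R$ with
$$p_1Q_1+p_2Q_2+\tau'Q_3+\nu Q_4+\mu Q_5<0$$
on every nonzero configuration. Taking only $m_j$ nonzero gives $p_j<\mu-\nu$. Rescale so that $\mu-\nu=1$, and put $c=\mu/2\ge1/2$. Then $p_j<1$, and (14) applies.

Choosing configurations that make the last two squares in (14) vanish shows that $K_j<0$ and $L_j<0$ for both $j$. The first inequality forces $p_j>0$. The second gives $\tau'>\tau$. Together they give $\psi(\lambda_j,p_j)<\rho_*$ for both $j$, contradicting (4).

So some nonzero configuration satisfies the five conditions. It has $(x_1,x_2)\ne0$, since otherwise $Q_3\ge0$ gives $v=0$ and then $Q_5=0$ gives $d=0$.

For the last claim, let $F$ be the quadratic on $\mathbb R^8$ with curvature $\lambda_j$ on the two blocks indexed by $j$, and start at $x=(x_1,x_2,0,0)$. With equal probabilities, use the pair $(v,d)$ or the pair obtained by negating all $\xi_j$ and $\zeta_j$. Let the learner return $d$, which is nonzero because $Q_4\ge0$. The conditions on $Q_3,Q_4,Q_5$ make this a valid round. The conditions $Q_1,Q_2\ge0$ give $F(x-d)\ge\rho_*F(x)$. Proposition 2.1 now yields $\rho_*\le\bar\rho$. ∎

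### C.2. A Round That Reproduces Itself

A *profile with factor $R\in(0,1]$* consists of numbers $X_j,n_j\ge0$ and $\theta_j\in[-1,1]$ for $j=1,2$, with $X_1^2+X_2^2=1$, that satisfy the following conditions. Here $\sigma_j=\sqrt{1-\theta_j^2}$ and $k_j=1-R\theta_j$.

$$\sum_jn_j^2\le\kappa^2\sum_j\lambda_j^2X_j^2,\tag{15}$$

$$\sum_j\big(\lambda_jk_jX_j^2+R\sigma_jn_jX_j\big)=\sum_j(k_j^2+R^2\sigma_j^2)X_j^2=\gamma^2\sum_j\big(\lambda_j^2X_j^2+n_j^2\big),\tag{16}$$

$$\sigma_jn_j\le(1+\theta_j)\lambda_jX_j\qquad(j=1,2).\tag{17}$$

In the eigenspace of $\lambda_j$, the state will have length $X_j$ and the noise length $n_j$. A step will shrink the state by $R$ and turn it through the angle $\arccos\theta_j$. Condition (17) is what will make the learner greedy.

**Lemma C.2** *If $0<\rho_*<1$, there is a profile with factor $R=\sqrt{\rho_*}$.*

*Proof.* First let $\gamma<1$ and $\kappa>0$. Wherever the maximum in (4) is at most one,
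$$|1-ca|\le1,\qquad a^2\gamma^2s^2\le\lambda_j^2\omega^2\le p_j,\qquad \frac{a^2\kappa^2c^2P}{1-P}\le a^2\omega^2\le1 .$$
These bounds confine $(c,p_1,p_2)$ to a compact subset of the domain, so the infimum is attained. At a minimizer, $|1-ca|+a\omega<1$, and hence $r\le\omega<c$. This forces $c>1/2$, since $r=c$ at $c=1/2$.

Apply (14) with this minimizer and $\tau'=\tau$ to the configuration of Lemma C.1. We have $K_j=p_j(\psi(\lambda_j,p_j)-\rho_*)\le0$ and $L_j\le0$. Every term on the left of (14) is thus nonnegative and every term on the right is nonpositive, so all of them vanish. In particular $Q_1=Q_2=Q_4=0$, and
$$x_j-m_j=\frac{1-c\lambda_j}{1-p_j}\,x_j,\qquad c\,\xi_j=(1-p_j)\zeta_j .$$

Put $X_j=\|x_j\|$ and $n_j=\|\xi_j\|$, and scale the configuration so that $X_1^2+X_2^2=1$. If $X_j=0$, then $Q_j=0$ gives $m_j=\zeta_j=0$ and hence $\xi_j=0$; we set $\theta_j=1$. Otherwise define $\theta_j$ by
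$$(1-p_j)R\theta_j=1-c\lambda_j.$$
Then $m_j=k_jx_j$, and $Q_j=0$ gives $|\theta_j|\le1$ and $\|\zeta_j\|=R\sigma_jX_j$.

Now (15) is the condition $Q_3\ge0$, and (16) is $Q_5=Q_4=0$. Condition (17) is trivial if $X_j=0$. Otherwise,
$$c\,\sigma_jn_j=(1+\theta_j)(1-p_j)R(1-\theta_j)X_j\le(1+\theta_j)\big(1-(1-p_j)R\theta_j\big)X_j=c\,(1+\theta_j)\lambda_jX_j .$$

If $\gamma=1$ or $\kappa=0$, take $\gamma_i\uparrow\gamma$ and $\kappa_i\downarrow\kappa$ with $\gamma_i<1$ and $\kappa_i>0$. For fixed $c,p_1,p_2$, the maximum in (4) is continuous in $(\gamma,\kappa)$, nonincreasing in $\gamma$ and nondecreasing in $\kappa$. The corresponding infima therefore converge to $\rho_*$. Their profiles are bounded by (15), and the defining conditions are closed, so a subsequential limit is the required profile. ∎

### C.3. A Single Hypothesis Set

For a nonzero Euclidean space $W$ and a unit vector $e_0\perp W$, let
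$$G(W)=\{h\in W\oplus\mathbb Re_0:\ h\ne0,\ \|\Pi_Wh\|\le\gamma\|h\|\},$$
where $\Pi_W$ is the orthogonal projection. No member of $G(W)$ has cosine above $\gamma$ with a vector of $W$.

Nevertheless $G(W)$ has edge $\gamma$. Write a unit vector as $(\cos\phi)w\pm(\sin\phi)e_0$, with $w\in W$ of unit length and $\phi\in[0,\pi/2]$. Replacing $\phi$ by $\max\{\phi,\arccos\gamma\}$ gives a member of $G(W)$ at angle at most $\arccos\gamma$ from it.

**Lemma C.3** *Given a profile with factor $R$ and $T\ge1$, there is a greedy instance with a quadratic risk on which $F(f_T)=R^{2T}F(f_0)$ with probability one.*

*Proof.* **The process.** Choose an integer $M\ge2$ so large that $\delta=1/(M-1)$ satisfies $\delta(1+\theta_j)\le1-\theta_j$ whenever $\theta_j<1$. Consider the complete $M$-ary tree of depth $T$, and denote the children of a node $w$ by $w1,\dots,wM$.

For $j=1,2$, let $W_j$ be spanned by a unit vector $u^j_{\rm root}$ and, for each internal node $w$, by unit vectors $e^j_{w1},\dots,e^j_{wM}$ that form a regular simplex. These $M$ vectors sum to zero and have pairwise inner product $-\delta$. The simplices of different nodes are orthogonal to each other and to $u^j_{\rm root}$. Define
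$$\begin{aligned}u^j_{wi}&=\theta_ju^j_w-\sigma_je^j_{wi},\\ v^j_{wi}&=\lambda_jX_ju^j_w+n_je^j_{wi},\\ d^j_{wi}&=k_jX_ju^j_w+R\sigma_jX_je^j_{wi}=X_j\big(u^j_w-Ru^j_{wi}\big).\end{aligned}$$
Each $u^j_w$ is a unit vector in the span of $u^j_{\rm root}$ and the simplices of the strict ancestors of $w$. Put $v_{wi}=v^1_{wi}+v^2_{wi}$ and $d_{wi}=d^1_{wi}+d^2_{wi}$.

Let $W=W_1\oplus W_2$. On $W\oplus\mathbb Re_0$, let $F$ be the quadratic with curvature $a$ on $W_1$ and $b$ on its orthogonal complement. To a node $w$ of depth $t$ assign the state $R^t\sum_jX_ju^j_w$, and start at the root. At node $w$, draw $i$ uniformly, give the learner $R^tv_{wi}$, and let it return $d_{wi}$.

The sample is unbiased, and (15) is the variance bound. By (16),
$$\langle v_{wi},d_{wi}\rangle=\|d_{wi}\|^2=\gamma^2\|v_{wi}\|^2>0.$$
So the hypothesis has cosine $\gamma$ with the sample, and the step is $R^td_{wi}$. This leads to the state of $wi$, and multiplies $F$ by exactly $R^2$.

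**The learner is greedy.** Let $\mathcal H$ consist of $G(W)$ and all the vectors $\pm d_{wi}$. It has edge $\gamma$, and no member of $G(W)$ has a larger cosine with $v_{wi}$ than $d_{wi}$ has. All the $d_{wi}$ have the same norm. It is therefore enough to prove, for each $j$ and all $wi$ and $w'i'$, that

$$|\langle v^j_{wi},d^j_{w'i'}\rangle|\le\lambda_jk_jX_j^2+R\sigma_jn_jX_j=\langle v^j_{wi},d^j_{wi}\rangle.\tag{18}$$

Fix $j$ and drop it from the notation. Both $v_{wi}$ and $d_{wi}$ have the form $y=Au_w+Be_{wi}$ with $A,B\ge0$ and $\sigma B\le(1+\theta)A$. For $v_{wi}$ this is (17). For $d_{wi}$ it follows from $R(1-\theta)\le1-R\theta$. By the choice of $M$ we also have $\delta\sigma B\le(1-\theta)A$; when $\theta=1$ this holds because $\sigma=0$.

We claim that

$$|\langle y,u_z\rangle|\le A\quad\text{for every node }z.\tag{19}$$

If $z$ is not a strict descendant of $w$, then $u_z\perp e_{wi}$, and (19) is immediate. Otherwise $z$ lies $\ell\ge0$ levels below some child $wi'$, and $\langle y,u_z\rangle=\theta^\ell\langle y,u_{wi'}\rangle$. The last inner product is $\theta A-\sigma B$ if $i'=i$, and $\theta A+\delta\sigma B$ if $i'\ne i$. Both numbers lie in $[-A,A]$, which proves (19).

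If $w=w'$, then (18) follows from $|\langle e_{wi},e_{wi'}\rangle|\le1$. If $w\ne w'$, then $e_{wi}\perp e_{w'i'}$. Two nodes cannot each be a strict ancestor of the other, so $e_{w'i'}\perp u_w$ or $e_{wi}\perp u_{w'}$. Accordingly,
$$\langle v_{wi},d_{w'i'}\rangle=kX\langle v_{wi},u_{w'}\rangle\qquad\text{or}\qquad\langle v_{wi},d_{w'i'}\rangle=\lambda X\langle u_w,d_{w'i'}\rangle .$$
In either case (19) bounds the absolute value by $\lambda kX^2$. This proves (18). ∎

### C.4. Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2.** (a) Lemma C.1 gives $\rho_*\le\bar\rho<1$, and Lemma B.3 gives the upper bound. If $\rho_*>0$, Lemmas C.2 and C.3 give the matching instance. If $\rho_*=0$, the upper bound shows that every instance attains equality.

(b) If $b\ge2$, take $F(x)=b\|x\|^2/2$, no noise, and let $\mathcal H$ contain all nonzero vectors. Each step multiplies $x$ by $1-b$, so the risk never decreases.

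Now let $2\Lambda\le b<2$. As a function of $\kappa$, the quantity $\Lambda$ is continuous and equals one at $\kappa=0$. Hence there is $\kappa_0\in(0,\kappa]$ with
$$b\gamma(1+\kappa_0^2)=2(\gamma-s\kappa_0).$$
Put $k=b\gamma(\gamma-s\kappa_0)>0$ and $\sigma=b\gamma(\gamma\kappa_0+s)$. Direct calculation gives
$$bk+\sigma\kappa_0b=k^2+\sigma^2=\gamma^2b^2(1+\kappa_0^2)=2k .$$
So $\theta=1-k$ satisfies $\theta^2+\sigma^2=1$.

Take $R=1$, $(X_1,n_1,\theta_1)=(0,0,1)$ and $(X_2,n_2,\theta_2)=(1,\kappa_0b,\theta)$. Then (15) and (16) hold. Since $\kappa_0k\le\sigma$, we have $\sigma\kappa_0k\le\sigma^2=k(1+\theta)$, which gives (17). Lemma C.3 now yields a greedy instance with $F(f_T)=F(f_0)$. ∎

**Proof of Corollary 2.3.** Identify the plane with $\mathbb C$ and take $F(x)=a|x|^2/2$. Let $v=(1\pm\mathrm i\kappa)g$ and $d=\gamma(\gamma\pm\mathrm is)v$, with one common fair sign. This is a valid instance, and each round multiplies $F$ by
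$$1-2a\gamma(\gamma-s\kappa)+a^2\gamma^2(1+\kappa^2)=1-a\gamma^2(1+\kappa^2)(2\Lambda-a).$$
Letting $T\to\infty$ in Theorem 2.2(a) shows that this number is at most $\rho_*$.

For the second claim, note that $\Gamma^2=\gamma^2(1+\kappa^2)\Lambda^2$. The step $\eta=\Lambda/\beta$ minimizes $\bar\rho$ and gives $\bar\rho=1-\Gamma^2\alpha/\beta$. For every admissible step, $a(2\Lambda-a)\le4\Lambda^2\alpha/\beta$, which gives the lower bound. When $\alpha=\beta$, the two bounds on $\rho_*$ coincide. ∎

## D. Proofs for Section 3

**Proof of Proposition 3.1.** In both parts $\mathcal R[f]=\beta\|f\|^2/2$.

(a) Take an orthonormal basis $e_0,e_1,e_2,e_3$. Let $f_0=e_1$, $Y=\operatorname{span}(e_2,e_3)$, $W=\mathbb Re_1\oplus Y$ and $\mathcal H=(Y\setminus\{0\})\cup G(W)$.

At a point of $e_1+Y$ with gradient $g$, choose a unit vector $u\in Y$ orthogonal to $g$. Sample $v=g\pm(\gamma/s)\|g\|u$ with a fair sign, which satisfies (3). At all other points use the exact gradient. Since $\|v\|=\|g\|/s$, we have $\|\Pi_Yv\|\ge\gamma\|v\|$. So $\Pi_Yv$ is a greedy answer, and we let the learner return it. By induction, all hypotheses lie in $Y$ and all iterates lie in $e_1+Y$. On that plane $f_0$ minimizes the risk.

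(b) The claim is trivial if $\Gamma=1$, so let $\Gamma<1$. Take an orthonormal basis $e_0,\dots,e_T$ and $f_0=e_0$. In round $t$, with gradient $g$, use one fair sign to set
$$\nabla'_t=g\pm\kappa\|g\|e_{t+1},\qquad h_t=\Gamma\frac g{\|g\|}\pm\sqrt{1-\Gamma^2}\,e_{t+1}.$$
By induction $g\in\operatorname{span}(e_0,\dots,e_t)$. So (3) holds, and the angle between $\nabla'_t$ and $h_t$ is $\arccos\gamma$.

Let $z_t$ be the point of least norm in $f_0+\operatorname{span}(h_0,\dots,h_{t-1})$. The component of $h_t$ orthogonal to the earlier hypotheses is $h'=\Gamma g'\pm\sqrt{1-\Gamma^2}\,e_{t+1}$, where $\|g'\|\le1$. Both $g'$ and $z_t$ are orthogonal to $e_{t+1}$. Hence
$$\|z_{t+1}\|^2=\|z_t\|^2-\frac{\langle z_t,h'\rangle^2}{\|h'\|^2}\ge\Big(1-\frac{\Gamma^2\|g'\|^2}{\Gamma^2\|g'\|^2+1-\Gamma^2}\Big)\|z_t\|^2\ge(1-\Gamma^2)\|z_t\|^2 .$$
This also shows inductively that $g\ne0$ in every round. Since $\|f_T\|\ge\|z_T\|$, the claim follows. ∎

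**Proof of Theorem 3.2.** Fix a round with $\nabla_t\ne0$. Put $e=\nabla_t/\|\nabla_t\|$, $v=\nabla'_t/\|\nabla_t\|$ and $Z=|\langle e,h_t\rangle|/\|h_t\|$. Let $\nu=\gamma/s$ if $\gamma^2\le1/2$, and $\nu=1$ otherwise. Define
$$\Phi(S)=S\sqrt{1-\nu^2+\nu^2S^2}+\nu S^2\qquad(0\le S\le1).$$
Then $\Phi(\gamma)=\kappa_1$ and $0\le\Phi'(S)\le1+3S$.

If $v\ne0$, write $v=(C+y)u$, where $u$ is a unit vector, $C=\langle u,e\rangle\ge0$ and $y\in\mathbb R$. Let $S=\sqrt{1-C^2}$. Then $\|v-e\|=\sqrt{y^2+S^2}$ and $1-\langle v,e\rangle=S^2-yC$. By Cauchy–Schwarz, $\sqrt{y^2+S^2}\ge\nu Cy+S\sqrt{1-\nu^2C^2}$. This gives the first of the two inequalities
$$\|v-e\|+\nu\big(1-\langle v,e\rangle\big)\ge\Phi(S),\qquad \gamma\le Z+S .$$
The second follows from (2), by splitting $u$ and $h_t$ along $e$ and $e^\perp$. If $v=0$, both hold with $S=1$.

Whether $S\ge\gamma$ or $S<\gamma$, we obtain $\Phi(S)\ge\kappa_1-(1+3\gamma)Z$. Taking expectations and using (5) gives
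$$\mathbb E_tZ\ge\frac{\kappa_1-\kappa}{1+3\gamma}.$$
By smoothness and strong convexity, the update (6) lowers the risk by at least $Z^2\|\nabla_t\|^2/(2\beta)\ge Z^2(\alpha/\beta)\Delta(f_t)$. For $\kappa<\kappa_1$, Jensen's inequality gives the stated rate.

Now let $\kappa\ge\kappa_1$. If $\gamma^2\le1/2$, use the instance of Proposition 3.1(a), which also satisfies (5). Every hypothesis is orthogonal to $\nabla_0$, so (6) never moves.

If $\gamma^2>1/2$, keep the risk, starting point and set $\mathcal H$ from that construction, and fix $\delta\in(0,1)$. At $f_0$, let $\nabla'_t/\beta$ equal
$$2s^2e_1\pm2s\gamma e_2\ \text{ with probability }\tfrac{1-\delta}2\text{ each},\qquad\Big(1+\frac{(1-\delta)(2\gamma^2-1)}{\delta}\Big)e_1\ \text{ with probability }\delta .$$
Use exact gradients elsewhere. The mean of this vector is $e_1$. Its first two values are at distance one from $e_1$, so its mean distance from $e_1$ is $2\gamma^2(1-\delta)\le\kappa$. Thus (5) holds. On the first two values $\pm e_2$ is a greedy answer, and (6) does not move. Hence $f_T=f_0$ with probability at least $(1-\delta)^T$, which exceeds $1-\epsilon$ for small $\delta$. ∎

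**Proof of Corollary 3.3.** By (7), the projections used in Algorithm 1 satisfy the condition on $C_t$. Both parts of Theorem 2.2 then show that no constant step has a rate below $\rho_{\rm opt}$.

For the converse, let $R^2\in(\rho_{\rm opt},1)$, and choose $(\eta,c,p_1,p_2)$ for which the maximum in (4) is below $R^2$. Since
$$r^2/c^2=s^2+\gamma^2(1-1/c)^2\ge s^2,$$
replacing this tuple by $(c\eta,1,p_1,p_2)$ does not increase the maximum. With $c=1$, the proof of Lemma B.1 uses only $\mathbb E\|d-v\|^2\le s^2\,\mathbb E\|v\|^2$, which is the assumption on $C_t$.

If $\omega=0$, replace it by a small positive number. Lemma B.1 and the strict bounds on $\psi$ remain true, and Lemma B.2 does not use the formula for $\omega$. The proof of Lemma B.3 now gives $E_T\le(\beta/\alpha)R^{2T}$ at the new step size. Let $R^2$ decrease to $\rho_{\rm opt}$. ∎
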